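\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FOtwo}{\mathit{FO}^2}
\newcommand{\RU}{\mathit{RU}}
\newcommand{\SFO}{\mathit{S}^2\mathit{FO}^2}
\newcommand{\SRU}{\mathit{S}^2\mathit{RU}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RD}{\mathcal{R^D}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pF}{\mathsf{F}}

\title{A Short Proof of Domain-Liftability for $\SFO$ and $\SRU$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference uses the exchangeability of individuals to answer probabilistic queries in time polynomial in the size of the domain. Kazemi, Kimmig, Van den Broeck and Poole showed that the standard lifted inference rules, together with \emph{domain recursion}, achieve this for two classes of theories called $\SFO$ and $\SRU$. Their proof follows nine shapes of clauses, and their combinations, through the rules. We give a short proof of the full theorem with no enumeration of clauses. It rests on one observation: when an individual is removed, a clause with two binary literals leaves behind only unit clauses, each of which names just one remaining individual. The recursion therefore meets only polynomially many subproblems. The same argument applies to a class larger than $\SFO$.
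\end{abstract}

\section{Introduction}
Statistical relational models such as Markov logic networks \citep{richardson} describe large probability distributions with a few first-order formulas. \emph{Lifted inference} \citep{poole2003} works on these formulas directly and handles interchangeable individuals in groups. Its basic task is weighted first-order model counting (WFOMC), for which there is a standard set of inference rules \citep{vdbetal2011,gogate,poole2011}.

A theory is \emph{domain-liftable} if its WFOMC takes time polynomial in the number of individuals \citep{vdb2011}. Two-variable theories ($\FOtwo$) are domain-liftable \citep{vdb2011,skolem}, as are recursively unary theories ($\RU$) \citep{poole2011,lrc}, while three variables can already make counting hard \citep{beame}. \citet{kazemi} enlarged the two classes to $\SFO$ and $\SRU$ by admitting two-literal clauses with up to four variables. They proved that both are domain-liftable once the \emph{domain recursion} rule of \citet{vdb2011} is added to the standard rules. The proof lists nine clause shapes, traces each through the rules, and examines which shapes occur together. This is done twice, without and with additional unit clauses, in about two hundred displayed clauses.

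Later work added functionality axioms \citep{kuusisto} and counting quantifiers \citep{kuzelka,sun} to $\FOtwo$. To reach $\SFO$ by that route, one needs a translation of each clause shape on top of the liftability proof for counting quantifiers. Those results also do not treat recursively unary theories. We know of no other proof of the full theorem.

This paper replaces the enumeration by a single invariant: every subproblem consists of the original clauses on a smaller domain, together with unit clauses that each name at most one individual. Checking the invariant takes one paragraph, and does not depend on the signs or predicates of the literals, or on which clauses occur together. We assume no earlier liftability theorem, not even the one for $\FOtwo$.

Several ingredients are borrowed. The outer reduction, which eliminates the unary atoms and then splits the theory, is that of \citet{kazemi}, who also carry unit clauses through their recursion. Processing individuals one at a time, while recording how many have each of finitely many types, is the method of \citet{toth}. Types that change during the recursion appear in the sampler of \citet{wang} and the counting algorithm of \citet{sun}, where they track the witnesses of quantifiers. What we add is that the leftover unit clauses can themselves serve as the types. We also prove a closure property of $\RU$ that the outer reduction uses implicitly.

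\section{Background and Notation}
We work in the setting of \citet{kazemi}. A \textbf{population} is a finite set of individuals, and each \textbf{logical variable (LV)} ranges over a population. A \textbf{parametrized random variable (PRV)} is a predicate applied to LVs and constants, an \textbf{atom} is a ground PRV, and a \textbf{literal} is a PRV or a negated PRV. A PRV or literal is \textbf{unary} or \textbf{binary} if it has exactly one or exactly two distinct LVs; thus $\pS(x,x)$ is unary. A \textbf{theory} is a finite set of universally quantified clauses. As in \citep{kazemi}, \emph{distinct LVs of a clause denote distinct individuals}, which also differ from the constants of the clause.

Each predicate $\pF$ has a weight $\Phi(\pF)$ for its true atoms and a weight $\overline{\Phi}(\pF)$ for its false atoms. The weight of an assignment is the product of the weights of its atoms. The \textbf{WFOMC} of a theory is the total weight of the assignments that satisfy all its ground clauses. For a partial assignment $\sigma$, we write $T|\sigma$ for the result of deleting from $T$ the ground clauses that $\sigma$ satisfies and the ground literals that it falsifies. A theory is \textbf{trivial} if it has no ground clause or has an empty ground clause.

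\subsection{Calculating the WFOMC of a Theory}\label{sec:rules}
The standard set $\R$ consists of the following rules.

\paragraph{Shattering}
Split a population into parts and copy each clause for each way of placing its LVs in the parts. The ground clauses do not change. We always shatter at the outset so that the populations are disjoint and contain none of the theory's constants. A grounding of a PRV with $r$ LVs then mentions exactly $r$ members of the populations.

\paragraph{Decomposition and Lifted Decomposition}
If $T=T_1\wedge T_2$ and the parts share no atoms, multiply their counts. In the lifted version, substituting individuals for some LVs splits $T$ into parts $T_t$ that share no atoms. The index $t$ runs over the individuals, or the tuples or sets of individuals, from given populations, and renaming $t$ to $t'$ carries $T_t$ to $T_{t'}$. Count one part and raise the result to the number of parts.

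\paragraph{Case-Analysis and Lifted Case-Analysis}
For a ground or unary PRV, sum the counts of $T|\sigma$, times the weight of $\sigma$, over the assignments $\sigma$ to its atoms. For a unary PRV over $\Delta$, the $\binom{|\Delta|}{j}$ assignments with $j$ true atoms form one branch, in which $\Delta$ is shattered into a true part and a false part.

\paragraph{Unit Propagation}
Given a unit clause, pass to $T|\sigma$, where $\sigma$ makes its groundings true, and multiply by the weight of $\sigma$.

\paragraph{Caching}
Store each count and reuse it when the same theory recurs with the same population sizes. Before a lookup, subpopulations that the remaining clauses treat alike may be reunited, as in the proof of \citep[Lemma~2]{kazemi}.

\medskip
Two kinds of bookkeeping are left implicit. An unassigned atom of $\pF$ that drops out of the theory contributes a factor $\Phi(\pF)+\overline{\Phi}(\pF)$. An \emph{idle} LV, one that occurs in no literal of its clause, can be removed without changing the ground clauses: drop the clause if the populations are too small to ground it, and drop the LV otherwise.

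\subsection{Domain-Liftability}\label{sec:lift}
Throughout, the theory is fixed, $n$ is the total number of individuals, and \emph{bounded} means bounded independently of $n$. We count arithmetic operations; for rational weights, all numbers that arise have polynomially many bits.

\begin{definition}
A theory is \textbf{domain-liftable using} a set of rules if these rules can be applied to compute its WFOMC in time polynomial in $n$. A class is domain-liftable if all its theories are.
\end{definition}

\begin{definition}
$\FOtwo$ is the class of theories with at most two LVs per clause.
\end{definition}

\begin{definition}\label{def:ru}
Apply to $T$ the rules of $\R$ other than lifted case-analysis for as long as possible. Then $T$ is \textbf{recursively unary} ($T\in\RU$) if every nontrivial theory so obtained has a unary PRV for which the generic branch of lifted case-analysis, with $j$ left symbolic, is again in $\RU$.
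\end{definition}

A \textbf{derivation} of $T$ is a tree of applications of rules in $\R$ with root $T$ and trivial leaves. The recursion in Definition~\ref{def:ru} is finite and does not depend on the population sizes. Unfolding it thus gives a derivation of bounded depth, and this is all we use about $\RU$. Any derivation of bounded depth is evaluated in polynomial time, since each node has $O(n)$ children.

\section{The Domain Recursion Rule}
Domain recursion \citep{vdb2011} takes one individual $A$ out of a population and rewrites the clauses with $A$ as a constant. The other rules are then used to eliminate the atoms that mention $A$. Adding this rule to $\R$ gives the set $\RD$. The recursion is efficient when it meets few different theories, and the next example shows why that happens.

\begin{example}\label{ex:path}
Take the clause $\forall x,y,z\in\Delta:\neg\pS(x,y)\vee\neg\pS(y,z)$. Remove $A$ and assign all atoms that mention it. The groundings with $y=A$ are now decided. Those with $x=A$ leave the unit clause $\forall z\neq B:\neg\pS(B,z)$ for each $B$ such that $\pS(A,B)$ is true. Those with $z=A$ leave $\forall x\neq B:\neg\pS(x,B)$ for each $B$ such that $\pS(B,A)$ is true. Later removals can only impose the same two unit clauses on $B$ again. So there are always at most four kinds of individuals, and at most $(n+1)^4$ subproblems up to renaming.
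\end{example}

\section{$\SFO$ and $\SRU$ Are Domain-Liftable}
\begin{definition}[\citealp{kazemi}]\label{def:classes}
Let $\pS_1,\dots,\pS_r$ be distinct binary predicates. Consider theories $\alpha\wedge\beta$ such that
\begin{itemize}
\item each clause of $\alpha$ consists of exactly two different literals of one predicate $\pS_i$;
\item each clause of $\beta$ has at most one literal of the predicates $\pS_i$, and if it has one, each of its other literals has at most one LV.
\end{itemize}
Such a theory is in $\SFO$ if $\beta\in\FOtwo$, and in $\SRU$ if $\beta\in\RU$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~1]{kazemi}}]\label{thm:main}
Every theory in $\SFO$ or $\SRU$ is domain-liftable using $\RD$.
\end{theorem}

The proof is in Section~\ref{sec:proofs}. Definition~\ref{def:classes} allows both arguments of $\pS_i$ to range over the same population, as in Example~\ref{ex:path}. That clause is not among the nine shapes listed in \citep{kazemi}, and our proof covers such clauses with no extra work.

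\section{Discussion}
When $\beta\in\FOtwo$, the argument does not need the restrictions on where the predicates $\pS_i$ occur.

\begin{proposition}\label{prop:larger}
Suppose that each literal of $T$ has at most two LVs, and that each clause of $T$ has at most two LVs or at most two binary literals. Then $T$ is domain-liftable using $\RD$.
\end{proposition}

This class strictly contains $\SFO$. For instance, it allows any number of the binary predicates of an arbitrary $\FOtwo$ theory to be declared partial functions. Polynomial-time counting for that example is known \citep{kuzelka}; the proposition shows that $\RD$ already achieves it.

The argument stops at three binary literals. For transitivity, making $\pF(B,A)$ and $\pF(A,C)$ true leaves the unit clause $\pF(B,C)$, which names two remaining individuals. We have also made no attempt to optimize the degree of the polynomial, and the analysis of a particular theory can give a much better bound.

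\section{Conclusion}
Domain recursion succeeds on $\SFO$ and $\SRU$ because the removed individuals leave only a bounded amount of information on each remaining one. Taking this as the invariant gives the theorem of \citet{kazemi} without classifying clauses. It would be interesting to know which theories with longer clauses admit such an invariant.

\section{Proofs of the Theorem, Lemmas, and Proposition}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We use two lemmas, proved below. The first holds the main idea. The second is needed only for $\SRU$, because we condition $\beta$ in an order that its own derivation need not follow.

\begin{lemma}\label{lem:core}
Let $K$ be a theory in which every literal is binary, and every clause has at most two literals or at most two LVs. Then $K$ is domain-liftable using $\RD$.
\end{lemma}

\begin{lemma}\label{lem:ru}
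Let $T\in\RU$. Color the individuals with a bounded number of colors, and let $\rho$ be a partial assignment that is invariant under the permutations preserving populations and colors. Then $T|\rho$, shattered by color, has a derivation of bounded depth, which can be read off from that of $T$.
\end{lemma}

\begin{proof}[Proof of the theorem]
Apply (lifted) case-analysis to all PRVs with at most one LV. Boundedly many of their atoms belong to each individual, so this gives polynomially many branches, each with a bounded number of populations. Fix a branch, with assignment $\sigma$, and suppose it has no empty clause, as otherwise its count is $0$. The literals that remain have at least two LVs.

Write $(\alpha\wedge\beta)|\sigma=K\wedge\beta'$, where $K$ consists of the clauses that still contain some $\pS_i$. By Definition~\ref{def:classes}, these are clauses from $\alpha$, with at most two literals, and a set $U$ of unit clauses from $\beta$. All literals of $K$ are binary literals of the $\pS_i$. Hence decomposition separates $K$ from $\beta'$, and Lemma~\ref{lem:core} handles $K$. If $\beta\in\FOtwo$, it handles $\beta'$ too.

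Suppose $\beta\in\RU$, and note that $\beta|\sigma=U\wedge\beta'$. If $U$ is contradictory, unit propagation closes the branch. Otherwise, extend $\sigma$ to an assignment $\rho$ by making the groundings of $U$ true. Then $\beta'=\beta|\rho$. Color each individual by its population in the branch, and give each constant a color of its own. Permutations that preserve colors preserve $\sigma$ and $U$, and hence $\rho$, so Lemma~\ref{lem:ru} handles $\beta'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}
\begin{proof}
We may assume that $K$ has no idle LVs and no empty clause. Let it have $k$ populations and $m$ literals. For a set $D$ of individuals, let $K_D$ be $K$ with every population restricted to $D$. A \emph{mark on} $B\in D$ is a unit clause of one of the forms
\[
\forall y\neq B: L(B,y),\qquad \forall x\neq B: L(x,B),\qquad \forall x\neq B,\ y\neq B: L(x,y),
\]
and a \emph{global mark} is a unit clause $\forall x,y:L(x,y)$. Here $L(x,y)$ is a literal of $K$, and its arguments are taken from their populations, restricted to $D$. A \emph{state on $D$} is $K_D$ together with any set of marks; its atoms are the groundings in $D$ of the PRVs of $K$. In particular, $K$ is a state.

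\medskip\noindent\emph{There are polynomially many states up to renaming.}
Let the \emph{label} of an individual record its population and which of the at most $3m$ possible marks it carries. There are at most $q=k\,8^m$ labels. Up to renaming, a state is determined by its global marks and the number of individuals with each label. We use these data as the cache key, so there are at most $2^m(n+1)^q$ keys.

\medskip\noindent\emph{Removing an individual gives another state.}
Take a state on $D$ and an individual $A\in D$. Assign all atoms that mention $A$, without falsifying any ground clause. We claim that what remains is a state on $D'=D\setminus\{A\}$. Each mark loses its groundings that mention $A$. Thus a mark on $A$ disappears or becomes global, and every other mark becomes the same mark over $D'$. The ground clauses of $K_D$ that avoid $A$ form $K_{D'}$. Any other ground clause of $K_D$ has a literal that mentions $A$ and one more individual $B$. If the clause survives, this literal is false and another literal $L$ avoids $A$. The clause then has more than two LVs, so $L$ is its only other literal. Keep the false literal fixed and let the other LVs of the clause vary. All these groundings reduce to $L$, whose LVs range over $D'\setminus\{B\}$, except that one of them may be fixed to $B$. Together they form a mark on $B$, which proves the claim.

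\medskip\noindent\emph{The rules carry out a removal in polynomial time.}
Write a state with one population per label, stating each mark once for all individuals of a label by quantifying over $B$. This is a theory of bounded size. If $D$ is empty, its count is $1$. Otherwise, apply domain recursion to some $A\in D$. The PRVs containing $A$ are now unary, and we apply lifted case-analysis to all of them. Each $B$ shares at most $2m$ atoms with $A$, so this cuts $D'$ into at most $q\,4^m$ pieces, and the branches are indexed by the sizes of the pieces. By the claim, each of these polynomially many branches has an empty clause or is a state on $D'$. The new label of $B$ depends only on its old label and the values of the atoms it shares with $A$, so it is constant on each piece. Reuniting the pieces with equal labels gives the new cache key.

Each key is thus evaluated at most once, in polynomial time, from keys with one individual fewer. The total time is polynomial.
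\end{proof}

\subsection{Proof of Lemma~\ref{lem:ru}}
\begin{proof}
We imitate the derivation of $T$, by induction on its depth. If $T$ is trivial, so is $T|\rho$. Otherwise, we replace the first rule by a bounded number of rules that lead from $T|\rho$ to trivial theories or to theories $T'|\rho$, where $T'$ is a child of $T$ up to renaming. The rules only refine populations, so $\rho$ is still invariant for $T'$, and the induction continues with the same colors.

Shattering and decomposition apply unchanged, since deleting clauses and literals keeps disconnected parts disconnected.

For lifted decomposition into parts $T_t$, group the indices $t$ by the populations and colors of their entries. Decomposition separates the boundedly many groups. Two indices in one group are related by a permutation that preserves populations and colors, and therefore $\rho$. So lifted decomposition applies to each group and leads to one theory $T_t|\rho$.

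For (lifted) case-analysis or unit propagation, the colors split the PRV concerned into boundedly many PRVs. By invariance, $\rho$ either gives all atoms of such a PRV one value or leaves them all unassigned. If $\rho$ contradicts the unit clause being propagated, then $T|\rho$ has an empty clause and is trivial. Otherwise, apply the same rule to each unassigned PRV in turn. In each resulting branch, the new values and those given by $\rho$ form an assignment $\sigma$ to the atoms of the original PRV. The theory reached is $(T|\sigma)|\rho$, and $T|\sigma$ is a child of $T$ up to renaming.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:larger}}
\begin{proof}
Eliminate the PRVs with at most one LV as in Section~\ref{sec:main}. Each of the polynomially many branches is a theory of bounded size that satisfies the hypothesis of Lemma~\ref{lem:core}.
\end{proof}

\end{document}
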